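\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\hj}{{\hat{\mathbf j}}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}

\title{Optimal black-box rounding of multilinear forms\\ via stable distributions}
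\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilinear form in $m$ blocks of variables is given by an evaluation oracle, together with a product distribution on its coefficients $a_\bj$. Some coefficient is at least as large as the $L^p$ average $\|a\|_p$. We determine, for every $p$, how much of this average an algorithm can recover. For $0<p\le 2$, polynomially many evaluations find a coefficient of absolute value at least $\beta_p^m e^{-O(\sqrt m)}\|a\|_p$, where
\[
\beta_p=e^{-\gamma/2}\,\Gamma(1+p/2)^{-1/p}
\]
and $\gamma$ is Euler's constant. Any larger base requires exponentially many evaluations, even if they are exact and adaptive. For $p>2$, no constant base is achievable.

The rounding method of Sun and Vondr\'ak \cite{SV26} for determinant maximization gives base $1/2$ at $p=1/2$, where the optimum turns out to be $0.912\ldots$. Our lower bound rests on a sharp noncommutative Khintchine inequality for exponents below $2$.
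\end{abstract}

\tableofcontents

\section{Introduction}

We study the following search problem. A real tensor $a=(a_\bj)$ is indexed by $\bj=(j_1,\ldots,j_m)\in J_1\times\cdots\times J_m$, and is accessible only through its multilinear form
\[
f(\by_1,\ldots,\by_m)=\sum_\bj a_\bj\, y_{1j_1}\cdots y_{mj_m}.
\]
We are also given a probability vector $(x_{ij})_{j\in J_i}$ for each part $i$. Write
\[
x_\bj=\prod_{i=1}^m x_{ij_i},\qquad \|a\|_p=\Big(\sum_\bj x_\bj|a_\bj|^p\Big)^{1/p},\qquad D(\bx)=\|a\|_2^2 .
\]
By averaging, some entry satisfies $|a_\bj|\ge\|a\|_p$. We want to find an entry that comes close. Sampling from $\bx$ is not enough, since the average may be carried by an exponentially small fraction of the entries.

The problem comes from determinant maximization under a partition constraint, where $a_\bj=\det[\bv_{1j_1},\ldots,\bv_{mj_m}]$ and evaluating $f$ means computing one determinant. Nikolov and Singh \cite{NS16} showed how to compute $\bx$ with $D(\bx)\ge e^{-m}\max_\bj a_\bj^2$. Turning this $\bx$ into a solution stayed open for ten years, until Sun and Vondr\'ak \cite{SV26} and Bansal and Xu \cite{BX26} did so with a further loss of $e^{O(m)}$. Later work treats general matroids \cite{Mat26,Iter26}. The FPRAS of Chen and Liu for mixed discriminants \cite[Corollary C.13]{CL26}, combined with conditional expectations, now rounds $\bx$ with negligible loss.

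The method of \cite{SV26} stands out because its core uses nothing about determinants except that they are multilinear and easy to evaluate. It therefore applies to any form computed by a small arithmetic circuit. One example is the determinant tensor with all entries set to zero except those obeying an exact constraint $\sum_i c_{ij_i}=b$, for small nonnegative integers $c_{ij}$. Its form is the coefficient of $z^b$ in $\det[\sum_j y_{ij}z^{c_{ij}}\bv_{ij}]_{i\le m}$.

For an arbitrary tensor, the analysis of \cite{SV26} gives an entry with
\begin{equation}\label{eq:SV}
\E\log|a_\bj|\ \ge\ \log\|a\|_{1/2}-m\log 2 .
\end{equation}
This is the best guarantee of its kind that we know. It concerns the $L^{1/2}$ average, which can be smaller than $\|a\|_2$ by a factor of $\prod_i|J_i|^{3/2}$. This suggests a question that does not seem to have been asked: \emph{which averages can be rounded by evaluation alone, and at exactly what price?}

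\subsection{Our results}

We answer the question for all $p$. Let $\gamma=0.577\ldots$ be Euler's constant, and let
\[
\beta_p=e^{-\gamma/2}\,\Gamma(1+p/2)^{-1/p}\qquad(0<p\le2).
\]
For example, $\beta_{1/2}\approx0.912$, $\beta_1\approx0.846$ and $\beta_2\approx0.749$.

\begin{theorem}\label{thm:upper}
For every $0<p\le2$ there is a randomized algorithm that makes $(m+1)\sum_i|J_i|$ queries and returns an index $\hj$ with
\[
\E\log|a_\hj|\ \ge\ \log\|a\|_p+m\log\beta_p .
\]
With probability at least $0.9$, it satisfies $|a_\hj|\ge\beta_p^m\,e^{-O_p(\sqrt m)}\,\|a\|_p$.
\end{theorem}

The base $\beta_p$ is optimal, and the range of $p$ cannot be extended.

\begin{theorem}\label{thm:lower}
Let $|J_i|=m$ for all $i$, and let $\bx$ be uniform. Suppose that either $0<p\le2$ and $\beta_p<\beta<1$, or $p>2$ and $\beta>0$. Then there are $\rho>0$ and a distribution over real tensors on which every algorithm making at most $e^{\rho m}$ queries finds an entry with $|a_\bj|\ge\beta^m\|a\|_p$ with probability $o(1)$, as $m\to\infty$.
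\end{theorem}

In particular, rounding $D(\bx)$ costs a factor of exactly $e^{(\gamma+o(1))m}$. In this case we also determine the number of queries needed to do slightly better.

\begin{theorem}\label{thm:exponent}
For small fixed $\epsilon>0$ and $m\to\infty$, finding an entry with $a_\bj^2\ge e^{-(\gamma-\epsilon)m}D(\bx)$ takes
\[
\exp\Big(\Big(\frac{3\epsilon^2}{\pi^2}+O(\epsilon^3)\Big)m\Big)
\]
queries. The lower bound holds for $|J_i|=m$. The upper bound holds for all sizes, with an extra factor $\sum_i|J_i|$.
\end{theorem}

Our upper and lower exponents differ at order $\epsilon^3$, and we do not close this gap. The lower bounds follow from a matrix inequality that we have not found in the literature.

\begin{theorem}\label{thm:khintchine}
Let $K_1,\ldots,K_n$ be complex matrices of the same shape, and let $g_1,\ldots,g_n$ be independent standard complex Gaussians. Put $M=\sum_j g_jK_j$, $A=\sum_jK_j^*K_j$ and $B=\sum_jK_jK_j^*$. Then for $0<\theta<1$,
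\[
\E\tr(M^*M)^\theta\ \le\ \Gamma(1+\theta)\cdot\frac{\tr A^\theta+\tr B^\theta}{2}.
\]
Equality holds for square diagonal matrices.
\end{theorem}

For determinant maximization under a simple partition matroid, with $m$ parts in $\R^d$ and $k=\min(m,d)$, our algorithm has ratio $O(e^{(1+\gamma)k})$ (Corollary~\ref{cor:det}). The ratios in \cite{SV26} are $e^{6k}$ for $m\le d$ and $e^{9k}$ for $m>d$. We do not claim a record for that problem, since for $m=d$ the FPRAS gives $(1+\epsilon)e^{d}$. Rather, Theorem~\ref{thm:lower} shows that any rounding which loses less than ours must use more than multilinearity.

\subsection{Our techniques}

As in \cite{SV26}, we start from random vectors with stable coordinates and replace them by coordinate vectors, one part at a time. We make the replacement by \emph{sampling} instead of greedily. This allows us to normalize the random vectors in $\ell_2$ instead of $\ell_1$, which makes every $p\le2$ available and gives the optimal constant.

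For the lower bound we hide a random rank-one tensor under Gaussian noise. The difficulty is that exact answers reveal the projection of the input onto the whole \emph{span} of the queries. This span can be arbitrarily ill-conditioned, and can contain tensors that look nothing like a single query. Iterating Theorem~\ref{thm:khintchine} gives a bound on the projection that depends only on the number of queries and has the sharp exponential rate.

\subsection{AI usage statement}

This paper was written by an AI system. Its proofs have not been refereed or formally verified.

\section{Preliminaries}

\paragraph{The problem.}
Fix $p>0$, and assume $\|a\|_p>0$.

\medskip
{\bf Input:} The probability vectors $\bx$, and an oracle returning $f(\by_1,\ldots,\by_m)$ for any $\by_i\in\R^{J_i}$.

{\bf Output:} An index $\bj$ for which $|a_\bj|/\|a\|_p$ is as large as possible.

\medskip\noindent
Arithmetic is exact, and queries may be adaptive. The lower bounds place no limit on computation. The algorithm uses polynomially many arithmetic operations, together with draws from one fixed distribution depending only on $p$. For $p=2$ this distribution is Gaussian.

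\paragraph{Complex queries.}
For real $\by'$ and $\by''$, the map $s\mapsto f(\by'+s\by'')$ is a polynomial of degree at most $m$. So $m+1$ real queries determine $f$ at the complex point $\by'+\mathrm i\by''$.

\paragraph{Complex Gaussians.}
If $g$ is a standard complex Gaussian, then $E=|g|^2$ is exponential with mean $1$. Hence $\E[E^\theta]=\Gamma(1+\theta)$, $\E\log E=-\gamma$ and $\mathrm{Var}(\log E)=\pi^2/6$. In particular, $\beta_p$ is the geometric mean of $|g|$ divided by its $L^p$ norm, and $e^{-\gamma/2}\le\beta_p<1$. Define
\[
h(\delta)=\sup_{\theta\ge0}\ \{\theta(\delta-\gamma)-\log\Gamma(1+\theta)\}=\frac{3\delta^2}{\pi^2}+O(\delta^3).
\]
The derivative of $\log\Gamma(1+\theta)$ increases from $-\gamma$ to $1-\gamma$ on $[0,1]$. So for $0<\delta<1$ the supremum is attained at some $\theta_\delta\in(0,1)$, and $h'(\delta)=\theta_\delta$. Thus both $h(\delta)$ and $\delta-h(\delta)$ are continuous and strictly increasing on $[0,1]$, and the latter goes from $0$ to $\gamma$. By Cram\'er's theorem, independent copies of $E$ satisfy
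\begin{equation}\label{eq:cramer}
\Pp\big(E_1\cdots E_m\ge e^{(\delta-\gamma)m}\big)=e^{-h(\delta)m+o(m)}\qquad(0<\delta<1).
\end{equation}

\section{High-level overview}

\subsection{Prior techniques}

\paragraph{Random evaluation.}
Barvinok \cite{Bar99} estimates a mixed discriminant by one squared determinant of Gaussian vectors. With complex Gaussians, his estimate is accurate up to a factor $e^{(\gamma+o(1))m}$. This estimates a value but does not find an entry. Using it inside the method of conditional expectations incurs the error once for each part.

\paragraph{Greedy rounding.}
If $\|\by_i\|_1=1$, then some coordinate vector can replace $\by_i$ without decreasing $|f|$. Ebrahimi, Straszak and Vishnoi \cite{ESV17} combine this with anticoncentration, at a loss that depends on the sizes $|J_i|$. Sun and Vondr\'ak remove that dependence by using $1/2$-stable coordinates, whose signed sums are comparable to their absolute sums. Gaussian coordinates lack this property.

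\paragraph{Sampling without marginals.}
Bravyi, Gosset and Liu \cite{BGL22} sample the output of a quantum circuit from amplitude evaluations alone, by resampling the coordinates that each gate affects. Our rounding pass uses the same mechanism. Their process starts from an exact sample, whereas ours cannot, so we need to account for the starting point.

\paragraph{Rank-one queries.}
Meyer, Swartworth and Woodruff \cite{MSW25} prove exponential lower bounds for trace and spectral norm estimation from Kronecker matrix-vector products, assuming that the queries are well conditioned. Our oracle is different and we make no such assumption. Hiding a signal in Gaussian noise is a standard device in this area.

\paragraph{Khintchine inequalities.}
With $1$ in place of $\Gamma(1+\theta)$, Theorem~\ref{thm:khintchine} follows from Jensen's inequality, and is the easy direction of the noncommutative Khintchine inequality \cite{LP91}. That version yields no exponential decay. Iterating Khintchine inequalities to reach the flattenings of a tensor goes back to Haagerup and Pisier \cite{HP93}. Gaussian interpolation with resolvents is familiar from \cite{BBvH23}.

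\subsection{Intuition behind the new approach}

\paragraph{Sampling instead of maximizing.}
Suppose $\bw_i$ has independent centered coordinates with variances $x_{ij}$. Then the average of $|f|^2$ over $\bw_i$ equals its average over the coordinate vectors $\be_j$, $j\sim x_i$. So if the law of $\bw$ were tilted by $|f(\bw)|^2$, resampling the parts in turn would produce $\bj$ with probability exactly $x_\bj a_\bj^2/D(\bx)$. We cannot sample the tilted law. But starting from the untilted law costs only the relative entropy between the two, and we pay it once for the entire pass.

\paragraph{Where $\beta_p$ comes from.}
Consider one part. An adversary picks a vector $\bu$, we pick a vector $\by$ of Euclidean length $1$, and we receive $\log|\langle\bu,\by\rangle|-\log\|\bu\|_p$. If $\bu$ is a long complex Gaussian vector, every $\by$ earns about $\log\beta_p$. If $\by$ is a normalized $p$-stable vector, every $\bu$ yields the same expected payoff, which must then be $\log\beta_p$. So Gaussian inputs and stable queries form a saddle point of this game. Our theorems say that with $m$ parts, neither side can improve on playing it $m$ times.

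The following lemma supplies the stable variables. It is the classical series representation of \cite{LWZ81}, and we verify it in Appendix~\ref{app}.

\begin{lemma}\label{lem:pair}
For $0<p\le2$ there is a random pair $(Z,T)\in\C\times(0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] $\E[Z\mid T]=0$ and $\E[|Z|^2\mid T]=T$.
\item[(b)] For independent copies and $c_j\in\C$ with $c=(\sum_j|c_j|^p)^{1/p}$, we have $\sum_jc_jZ_j\eqd cZ$ and $\sum_j|c_j|^2T_j\eqd c^2T$.
\item[(c)] $\log|Z|$ and $\log T$ have finite variance, and $\E\log|Z|^2-\E\log T=2\log\beta_p$.
\end{itemize}
For $p=2$ one may take $T=1$ and $Z$ a standard complex Gaussian.
\end{lemma}

\paragraph{Why the span matters.}
Against a product of \emph{real} Gaussian vectors, the squared correlation of one real query is typically $e^{-(\gamma+\log2)m}$. Yet $m+1$ real queries simulate a complex one and reach $e^{-\gamma m}$. So a query-by-query analysis can give the wrong constant. We must show that no further trick of this kind exists, and this is the role of Theorem~\ref{thm:khintchine}.

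\section{Algorithm and analysis for $p\le2$}

The algorithm evaluates $\Phi=|f|^2$ at complex points. For later use we allow, more generally, $\Phi=\sum_\ell|f_\ell|^2$, where each $f_\ell$ is a multilinear form in a subset of the parts. Write $\Phi(\bj)=\Phi(\be_{j_1},\ldots,\be_{j_m})$.

\begin{algorithm}[H]
\caption{Stable sampling followed by one resampling pass}\label{alg}
\begin{algorithmic}[1]
\Require Probability vectors $\bx$, an exponent $0<p\le2$, and an oracle for $\Phi$.
\State Draw independent copies $(Z_{ij},T_{ij})$ of the pair in Lemma~\ref{lem:pair}.
\State $\Sigma_i\gets\sum_jx_{ij}^{2/p}T_{ij}$,\quad $w_{ij}\gets x_{ij}^{1/p}Z_{ij}/\sqrt{\Sigma_i}$,\quad $\tilde x_{ij}\gets x_{ij}^{2/p}T_{ij}/\Sigma_i$.
\For{$i=1,\ldots,m$}
\State Pick $j(i)=j$ with probability proportional to $\tilde x_{ij}\,\Phi(\be_{j(1)},\ldots,\be_{j(i-1)},\be_j,\bw_{i+1},\ldots,\bw_m)$.
\EndFor
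\State \Return $\hj=(j(1),\ldots,j(m))$.
\end{algorithmic}
\end{algorithm}

If all weights in Step 4 vanish, the choice is arbitrary. We first show that the pass loses nothing.

\begin{lemma}\label{lem:pass}
If $\Phi(\bw)>0$ almost surely, then $\Phi(\hj)>0$ almost surely, and $\E[\Phi(\bw)/\Phi(\hj)]\le1$.
\end{lemma}

\begin{proof}
Condition on all the $T_{ij}$. The $w_{ij}$ are then independent and centered, with $\E|w_{ij}|^2=\tilde x_{ij}$ and $\sum_j\tilde x_{ij}=1$. Fix an index $\bj$, and define
\begin{align*}
\Phi_i&=\Phi(\be_{j_1},\ldots,\be_{j_i},\bw_{i+1},\ldots,\bw_m),\\
W_i&=\sum_{j\in J_i}\tilde x_{ij}\,\Phi(\be_{j_1},\ldots,\be_{j_{i-1}},\be_j,\bw_{i+1},\ldots,\bw_m).
\end{align*}
Both depend only on $\bw_{i+1},\ldots,\bw_m$. Each $f_\ell$ is linear in part $i$ or does not involve it, so
\begin{equation}\label{eq:balance}
\E_{\bw_i}[\Phi_{i-1}]=W_i .
\end{equation}
For the same reason, and because $w_{ij}=0$ whenever $\tilde x_{ij}=0$, $\Phi_{i-1}>0$ implies $W_i>0$. Thus the pass keeps $\Phi$ positive, which proves the first claim.

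The probability of returning $\bj$, given $\bw$, is $\prod_i\tilde x_{ij_i}\Phi_i/W_i$. Multiplying by $\Phi_0=\Phi(\bw)$ and regrouping, with the convention $0/0=0$, gives
\[
\Phi(\bw)\,\Pp(\hj=\bj\mid\bw)\ \le\ \tilde x_\bj\,\Phi(\bj)\prod_{i=1}^m\frac{\Phi_{i-1}}{W_i}.
\]
The $i$-th factor depends only on $\bw_i,\ldots,\bw_m$, and by \eqref{eq:balance} its average over $\bw_i$ is at most $1$. Integrating over $\bw_1,\bw_2,\ldots,\bw_m$ in this order, we obtain $\E[\Phi(\bw)\mathbf 1\{\hj=\bj\}]\le\tilde x_\bj\Phi(\bj)$. Now divide by $\Phi(\bj)$ and sum over the indices with $\Phi(\bj)>0$.
\end{proof}

\subsection{Analysis of the starting point}

Let $Q=\sum_\bj a_\bj\prod_ix_{ij_i}^{1/p}Z_{ij_i}$, so that $|f(\bw)|^2=|Q|^2/\prod_i\Sigma_i$. The next lemma is the logarithmic stable chaos inequality of \cite{SV26}, stated for general $p$ and general convex functions. The induction is essentially theirs.

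\begin{lemma}\label{lem:chaos}
Let $Z_1,\ldots,Z_m$ be independent copies of $Z$. For every convex $\varphi:[0,\infty)\to[0,\infty]$,
\[
\E\,\varphi(|Q|^p)\ \le\ \E\,\varphi\big(\|a\|_p^p\,|Z_1\cdots Z_m|^p\big).
\]
Consequently $\E\log|Q|\ge\log\|a\|_p+m\,\E\log|Z|$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $S=\|a\|_p^p$. Let $Q_j$ and $S_j$ be the corresponding quantities for the slice $j_1=j$, and discard slices with $S_j=0$, for which $Q_j=0$. The numbers $q_j=x_{1j}S_j/S$ sum to $1$. Conditioning on parts $2,\ldots,m$ and using Lemma~\ref{lem:pair}(b),
\[
|Q|^p\ \eqd\ |Z_1|^p\sum_jx_{1j}|Q_j|^p\ =\ \sum_jq_j\cdot S|Z_1|^p\,\frac{|Q_j|^p}{S_j}.
\]
Apply convexity of $\varphi$, and then the inductive hypothesis to each slice, with $Z_1$ fixed. For the last statement, take $\varphi(s)=(t-\log s)_+$ and let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
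The algorithm evaluates $\Phi=|f|^2$ at $\sum_i|J_i|$ points, each costing $m+1$ real queries. By Lemma~\ref{lem:pair}(b), the $\Sigma_i$ are independent copies of $T$. Lemmas~\ref{lem:chaos} and~\ref{lem:pair}(c) therefore give
\[
\E\log\Phi(\bw)=\E\log|Q|^2-m\,\E\log T\ \ge\ 2\log\|a\|_p+2m\log\beta_p .
\]
By Lemma~\ref{lem:pass} and Jensen's inequality, $\E\log\Phi(\hj)\ge\E\log\Phi(\bw)$. This proves the bound in expectation.

For the bound in probability, put $t=\log\|a\|_p^p+m\,\E\log|Z|^p$. Lemma~\ref{lem:chaos} with $\varphi(s)=(t-\log s)_+$ gives
\[
\E(t-\log|Q|^p)_+\le\sqrt{m\,\mathrm{Var}(\log|Z|^p)}.
\]
Also, $\sum_i\log\Sigma_i$ has variance $O_p(m)$. By the inequalities of Markov and Chebyshev and Lemma~\ref{lem:pass}, each of the following fails with probability at most $1/30$:
\[
\log|Q|^p\ge t-O_p(\sqrt m),\qquad \sum_i\log\Sigma_i\le m\,\E\log T+O_p(\sqrt m),\qquad \Phi(\hj)\ge\Phi(\bw)/30 .
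\]
Together they give the claim.
\end{proof}

\subsection{Exponentially many repetitions}

\begin{lemma}\label{lem:repeat}
Let $0<\epsilon<\gamma$, and let $\delta\in(0,1)$ solve $\delta-h(\delta)=\epsilon$. For every $\rho>h(\delta)$, one can find an entry with $a_\bj^2\ge e^{-(\gamma-\epsilon)m}D(\bx)$ with probability $1-o(1)$, using $e^{\rho m}\sum_i|J_i|$ queries.
\end{lemma}

\begin{proof}
Choose $\delta'\in(\delta,1)$ and $\rho'$ with $h(\delta')<\rho'<\rho$ and $\delta'-\rho'>\epsilon$. Run Algorithm~\ref{alg} with $p=2$ independently $N=\lceil e^{\rho'm}\rceil$ times, and keep the best output. Denote the runs by $(\bw^{(k)},\hj^{(k)})$.

By Lemma~\ref{lem:pass}, $\sum_k\Phi(\bw^{(k)})/\Phi(\hj^{(k)})\le mN$ with probability at least $1-1/m$. In that case
\[
\max_k\Phi(\hj^{(k)})\ \ge\ \frac1{mN}\sum_k\Phi(\bw^{(k)}).
\]
Let $\tau=e^{(\delta'-\gamma)m}$ and $Y=E_1\cdots E_m$. Lemma~\ref{lem:chaos}, applied to $\varphi(s)=e^{-s/(\tau D(\bx))}$, gives
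\[
\Pp\Big(\sum_k\Phi(\bw^{(k)})\le\tau D(\bx)\Big)\le e\,\big(\E\,e^{-Y/\tau}\big)^N\le\exp\big(1-\tfrac12N\,\Pp(Y\ge\tau)\big).
\]
This is $o(1)$ by \eqref{eq:cramer}. Finally, $\tau/(mN)\ge e^{-(\gamma-\epsilon)m}$ for large $m$.
\end{proof}

\subsection{Determinant maximization}

Given $\bv_{ij}\in\R^d$, we want to choose one vector from each of $m$ parts. The objective is $\det(\sum_i\bv_{ij_i}\bv_{ij_i}^T)$ if $m\ge d$, and the squared $m$-dimensional volume if $m\le d$. Let $k=\min(m,d)$. One can compute, in polynomial time, a product distribution $\bx$ whose expected objective value $D(\bx)$ is at least $e^{-k}\OPT$; see \cite{NS16} for $m\le d$ and \cite[Appendix B]{SV26} for $m>d$.

\begin{corollary}\label{cor:det}
Given this $\bx$, the best of $O(k)$ runs of Algorithm~\ref{alg} with $p=2$ has value at least $e^{-(1+\gamma)k-1}\OPT$ with probability at least $0.9$.
\end{corollary}

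\begin{proof}
Let $U(\by)$ be the $d\times m$ matrix with columns $\sum_jy_{ij}\bv_{ij}$. Take $\Phi=\det(UU^*)$ if $m\ge d$, and $\Phi=\det(U^*U)$ otherwise. Then $\Phi(\bj)$ is the objective. By Cauchy--Binet, $\Phi=\sum_\ell|f_\ell|^2$, where each $f_\ell$ is a multilinear form in $k$ parts.

Put $D_\ell=\E|f_\ell(\bw)|^2$, so that $\sum_\ell D_\ell=D(\bx)$. Concavity of the logarithm and Lemma~\ref{lem:chaos} give
\[
\E\log\Phi(\bw)\ \ge\sum_{\ell:\,D_\ell>0}\frac{D_\ell}{D(\bx)}\,\E\log\frac{D(\bx)\,|f_\ell(\bw)|^2}{D_\ell}\ \ge\ \log D(\bx)-\gamma k .
\]
By Lemma~\ref{lem:pass}, the nonnegative variable $\log(\OPT/\Phi(\hj))$ has mean at most $(1+\gamma)k$. By Markov's inequality, it is at most $(1+\gamma)k+1$ with probability $\Omega(1/k)$.
\end{proof}

\section{The sharp Khintchine inequality}

We use the notation of Theorem~\ref{thm:khintchine}, and prove a stronger logarithmic statement.

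\begin{theorem}\label{thm:logdet}
If $E$ is exponential with mean $1$, then
\[
\E\log\det(I+M^*M)\ \le\ \tfrac12\,\E\big[\log\det(I+EA)+\log\det(I+EB)\big].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:khintchine} from Theorem~\ref{thm:logdet}]
For $0<\theta<1$ there is a constant $0<c_\theta<\infty$ such that $\int_0^\infty\log(1+s/z)z^{\theta-1}dz=c_\theta s^\theta$ for all $s\ge0$. Apply Theorem~\ref{thm:logdet} to the matrices $K_j/\sqrt z$, integrate against $z^{\theta-1}dz$, and use $\E[E^\theta]=\Gamma(1+\theta)$. If the $K_j$ are square and diagonal, then $A=B$ and $|M_{kk}|^2\eqd EA_{kk}$, so equality holds.
\end{proof}

To prove Theorem~\ref{thm:logdet}, we restrict to the ranges of $A$ and $B$. This changes neither side, so we may assume that both matrices are invertible. For $t\ge0$, define
\[
A_t=A(I+tA)^{-1},\qquad B_t=B(I+tB)^{-1},\qquad K_{j,t}=(I+tB)^{-1/4}K_j\,(I+tA)^{-1/4}.
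\]
We need a weighted Cauchy--Schwarz inequality for the matrices $K_{j,t}$. Its first step is the usual Schur test for a positive map.

\begin{lemma}\label{lem:schur}
For Hermitian $X$ and $Y$,
\[
\sum_j\tr(XK_{j,t}YK_{j,t}^*)\ \le\ \tfrac12\big[\tr(B_tX^2)+\tr(A_tY^2)\big].
\]
\end{lemma}

\begin{proof}
Let $R_j=B^{-1/4}K_jA^{-1/4}$ and $\Psi(Y)=\sum_jR_jYR_j^*$. We view $\Psi$ as a map between spaces of Hermitian matrices with the trace inner product. Then $\Psi(A^{1/2})=B^{1/2}$ and $\Psi^*(B^{1/2})=A^{1/2}$. So $\Psi^*\Psi$ preserves the semidefinite order and fixes $A^{1/2}$.

Every Hermitian $Y$ lies between $-cA^{1/2}$ and $cA^{1/2}$ for some $c$, hence so do all its iterates under $\Psi^*\Psi$. Since $\Psi^*\Psi$ is self-adjoint and has bounded powers, $\Psi$ is a contraction in the Frobenius norm.

Now $K_{j,t}=B_t^{1/4}R_jA_t^{1/4}$. With $X'=B_t^{1/4}XB_t^{1/4}$ and $Y'=A_t^{1/4}YA_t^{1/4}$, the left-hand side equals
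\[
\tr(X'\Psi(Y'))\le\tfrac12\big(\|X'\|_F^2+\|Y'\|_F^2\big).
\]
Finally, $\|X'\|_F^2=\tr(XB_t^{1/2}XB_t^{1/2})\le\tr(B_tX^2)$ by Cauchy--Schwarz, and likewise for $Y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logdet}]
Let $M_t=\sum_jg_jK_{j,t}$ and $\psi(t)=\E\log\det(I+M_t^*M_t)$. For fixed $t$ and $0\le s\le1$, write
\[
G_s=(I+sM_t^*M_t)^{-1},\qquad H_s=(I+sM_tM_t^*)^{-1}.
\]

\paragraph{Bounding $\psi$.}
For any matrices $V$ and $K$ of the same shape, put $G=(I+V^*V)^{-1}$ and $H=(I+VV^*)^{-1}=I-VGV^*$. Direct differentiation gives
\begin{align*}
\partial_z\partial_{\bar z}\log\det\big(I+(V+zK)^*(V+zK)\big)\Big|_{z=0}
&=\tr(GK^*K)-\tr(GK^*VGV^*K)\\
&=\tr(HKGK^*).
\end{align*}
For a smooth $F:\C^n\to\R$ with bounded second derivatives, the heat equation says
\[
\E F(g)=F(0)+\int_0^1\E\Big(\sum_j\partial_j\bar\partial_jF\Big)(\sqrt s\,g)\,ds .
\]
Combining these two formulas with Lemma~\ref{lem:schur},
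\[
\psi(t)=\int_0^1\E\sum_j\tr(H_sK_{j,t}G_sK_{j,t}^*)\,ds\ \le\ \frac12\int_0^1\E\big[\tr(B_tH_s^2)+\tr(A_tG_s^2)\big]\,ds .
\]
Since $\int_0^1(1+s\lambda)^{-2}ds=(1+\lambda)^{-1}$ for $\lambda\ge0$, this becomes
\begin{equation}\label{eq:psi}
\psi(t)\ \le\ \tfrac12\,\E\big[\tr(B_tH_1)+\tr(A_tG_1)\big].
\end{equation}

\paragraph{Differentiating $\psi$.}
We have $\frac{d}{dt}M_t=-\frac14(B_tM_t+M_tA_t)$. Using $M_tG_1M_t^*=I-H_1$ and $G_1M_t^*M_t=I-G_1$, we get
\begin{equation}\label{eq:dpsi}
\psi'(t)=2\,\E\re\tr\Big(G_1M_t^*\frac{dM_t}{dt}\Big)=-\tfrac12\,\E\big[\tr(B_t(I-H_1))+\tr(A_t(I-G_1))\big].
\end{equation}
The integrand is bounded, which justifies differentiating under the expectation. In particular $\psi'\le0$, so $\psi$ is bounded.

\paragraph{Conclusion.}
When we subtract \eqref{eq:dpsi} from \eqref{eq:psi}, the random terms cancel:
\[
\psi(t)-\psi'(t)\ \le\ \tfrac12(\tr A_t+\tr B_t)=\frac12\,\frac{d}{dt}\big[\log\det(I+tA)+\log\det(I+tB)\big].
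\]
Multiply by $e^{-t}$ and integrate over $[0,\infty)$. The left-hand side gives $\psi(0)$. After integration by parts, the right-hand side gives the claimed bound.
\end{proof}

\subsection{Projections onto the span of the queries}

Let $u=\bu_1\otimes\cdots\otimes\bu_m$, where the $\bu_i\in\C^{J_i}$ have independent standard complex Gaussian coordinates. Let $P_L$ denote orthogonal projection onto $L$, extended complex-linearly. We write $\|\cdot\|_F$ for the unweighted Euclidean norm of a tensor.

\begin{lemma}\label{lem:span}
If $L$ is spanned by $N$ real rank-one tensors, then for $0<\theta<1$,
\[
\E\,\|P_Lu\|_F^{2\theta}\ \le\ N\,\Gamma(1+\theta)^m .
\]
\end{lemma}

\begin{proof}
Let $b_1,\ldots,b_n$ be a real orthonormal basis of $L$, where $n\le N$. Form the tensor $C=\sum_k\be_k\otimes b_k$, which has an extra part numbered $0$. Then $\|C\|_F^2=n$. Expanding each $b_k$ in the spanning tensors shows that $C$ is a sum of $N$ rank-one tensors.

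For $0\le i\le m$ and $S\subseteq[i]$, contract parts $i+1,\ldots,m$ of $C$ with $\bu_{i+1},\ldots,\bu_m$. Arrange the result as a matrix $C_{i,S}$, with rows indexed by the parts $\{0\}\cup S$ and columns by the parts $[i]\setminus S$. Put
\[
F_i=2^{-i}\sum_{S\subseteq[i]}\E\tr(C_{i,S}^*C_{i,S})^\theta .
\]
The matrix $C_{0,\emptyset}$ is a single column of length $\|P_Lu\|_F$, so $F_0=\E\|P_Lu\|_F^{2\theta}$.

Given $\bu_{i+2},\ldots,\bu_m$, we have $C_{i,S}=\sum_ju_{i+1,j}K_j$ for fixed matrices $K_j$. Stacking the $K_j$ vertically gives $C_{i+1,S\cup\{i+1\}}$, and placing them side by side gives $C_{i+1,S}$. The nonzero eigenvalues of $A$ and $B$ are the nonzero squared singular values of these two matrices. Theorem~\ref{thm:khintchine} therefore gives $F_i\le\Gamma(1+\theta)F_{i+1}$.

Each $C_{m,S}$ has rank at most $N$ and squared Frobenius norm at most $N$. By concavity, $\tr(C_{m,S}^*C_{m,S})^\theta\le N^{1-\theta}N^\theta=N$. So $F_m\le N$.
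\end{proof}

\section{Lower bounds}

Throughout this section, $|J_i|=m$, $\bx$ is uniform, and $N=e^{O(m)}$. Let $\xi$ be a tensor with independent real $N(0,1)$ entries. The hard inputs have the form $a=\xi+v$.

\subsection{Hiding a signal}

\begin{lemma}\label{lem:hide}
Let $v$ be a random real tensor independent of $\xi$. Suppose that for some fixed $\theta>0$, $\E\|P_Lv\|_F^{2\theta}=o(1)$ uniformly over all $L$ spanned by $N+1$ real rank-one tensors. Then, for any algorithm making $N$ queries, the transcripts on $\xi$ and on $\xi+v$ are at total variation distance $o(1)$. On input $a=\xi+v$, its output satisfies $|a_\hj|\le2\sqrt{m\log m}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let the algorithm make one more query, which reads its output entry. We may assume that the $N+1$ queries are linearly independent, since the answer to a dependent query is already known and a fresh query can be made instead.

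Fix $v$ and the algorithm's coins. Let $b_1,\ldots,b_{N+1}$ be the Gram--Schmidt orthonormalization of the queries, let $L$ be their span, and put $\omega_k=\langle a,b_k\rangle$. The transcript is a function of $(\omega_k)$, and $b_k$ is determined by $\omega_1,\ldots,\omega_{k-1}$.

On input $\xi$, the $\omega_k$ are independent $N(0,1)$ variables; call this law $\Pp_0$. On input $\xi+v$, the conditional law of $\omega_k$ is $N(c_k,1)$, where $c_k=\langle v,b_k\rangle$. The likelihood ratio is therefore $e^\Lambda$, with
\[
\Lambda=\sum_kc_k\omega_k-\frac12\sum_kc_k^2,\qquad \sum_kc_k^2=\|P_Lv\|_F^2 .
\]
Fix $\eta>0$. The coefficients $\tilde c_k=c_k\mathbf 1\{c_1^2+\cdots+c_k^2\le\eta^2\}$ are predictable, so $\E_0(\sum_k\tilde c_k\omega_k)^2\le\eta^2$. They agree with the $c_k$ when $\|P_Lv\|_F\le\eta$. Since $(1-e^\Lambda)_+\le\min(1,|\Lambda|)$, the total variation distance is
\[
\E_0(1-e^\Lambda)_+\ \le\ \Pp_0(\|P_Lv\|_F>\eta)+\eta+\eta^2/2 .
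\]
Now average over $v$ and the coins. Under $\Pp_0$, the subspace $L$ is independent of $v$, so the first term is $o(1)$ by Markov's inequality. As $\eta$ is arbitrary, the first claim follows.

With probability $1-o(1)$, all $m^m$ entries of $\xi$ are at most $2\sqrt{m\log m}$ in absolute value. The value of the output entry is part of the transcript, so the second claim follows from the first.
\end{proof}

\subsection{The $p\le2$ case}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $p\le2$]
Put $\epsilon=2\log(\beta/\beta_p)$, so that $0<\epsilon<\gamma$. We show that any $\rho<h(\epsilon)$ works. Choose $0<\epsilon'<\epsilon$ with $\rho<h(\epsilon')$. With $u$ as in Lemma~\ref{lem:span}, set
\[
v=\lambda\re u,\qquad \lambda^2=e^{(\gamma-\epsilon')m}.
\]

\paragraph{The signal is hidden.}
For real $L$ we have $\|P_L\re u\|_F\le\|P_Lu\|_F$. Let $\theta=\theta_{\epsilon'}$ and $N\le e^{\rho m}$. By Lemma~\ref{lem:span},
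\[
\E\|P_Lv\|_F^{2\theta}\le(N+1)\,\lambda^{2\theta}\,\Gamma(1+\theta)^m=(N+1)\,e^{-h(\epsilon')m}=o(1).
\]
So Lemma~\ref{lem:hide} gives $|a_\hj|\le2\sqrt{m\log m}$ with probability $1-o(1)$.

\paragraph{The average is large.}
We have $\|u\|_p^p=\prod_i\big(\frac1m\sum_j|u_{ij}|^p\big)$. By the eighth moment bound for sums of independent variables, each factor is at least $(1-m^{-1/4})\Gamma(1+p/2)$, except with probability $O(m^{-2})$. Hence $\|u\|_p^p\ge\Gamma(1+p/2)^me^{-o(m)}$ with probability $1-o(1)$.

Given all the moduli $|u_{ij}|$, each entry $u_\bj$ has a uniform phase. So $|\re u_\bj|<|u_\bj|/m$ has conditional probability at most $1/m$. By Markov's inequality, with probability at least $1-2/m$, such entries carry at most half of $\|u\|_p^p$. In that case $\|\re u\|_p^p\ge\frac12m^{-p}\|u\|_p^p$. Altogether, with probability $1-o(1)$,
\[
\|v\|_p\ \ge\ \lambda\,\Gamma(1+p/2)^{m/p}e^{-o(m)}=\beta^{-m}e^{(\epsilon-\epsilon')m/2-o(m)} .
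\]
Also $\|v\|_p^p\le2^p(\|a\|_p^p+\|\xi\|_p^p)$, and $\|\xi\|_p^p\le m$ with probability $1-o(1)$. Since $\beta<1$, the same lower bound holds for $\|a\|_p$. Thus $\beta^m\|a\|_p$ is exponentially large, and exceeds $|a_\hj|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Take $p=2$ and $\beta^2=e^{-(\gamma-\epsilon)}$. The proof above rules out every exponent below $h(\epsilon)$. Lemma~\ref{lem:repeat} achieves every exponent above $h(\delta)$, where $\delta=\epsilon+h(\delta)=\epsilon+O(\epsilon^2)$. Both $h(\epsilon)$ and $h(\delta)$ equal $3\epsilon^2/\pi^2+O(\epsilon^3)$.
\end{proof}

The same two inputs give a lower bound for estimation. We have $D(\bx)=1+o(1)$ for $\xi$, and $D(\bx)\ge e^{(\gamma-\epsilon')m-o(m)}$ for $\xi+v$. So $e^{o(m)}$ queries cannot locate $D(\bx)$ in an interval whose endpoints have ratio $e^{(\gamma-\epsilon)m}$. In this sense, Barvinok's complex Gaussian estimator is optimal among all methods that use only evaluations.

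\subsection{The $p>2$ case}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $p>2$]
Here any fixed $\rho$ works. Let $v$ have a single nonzero entry $\lambda$ at a uniformly random position, where $\lambda^2=m^{m-1}/(N+1)$. For $\dim L\le N+1$,
\[
\E\|P_Lv\|_F^2=\lambda^2m^{-m}\dim L\le1/m .
\]
So Lemma~\ref{lem:hide} gives $|a_\hj|\le2\sqrt{m\log m}$ with probability $1-o(1)$. On the other hand, the planted entry of $a$ is at least $\lambda/2$ with probability $1-o(1)$. In that case
\[
\|a\|_p\ge m^{-m/p}\lambda/2\ge m^{(1/2-1/p)m}e^{-O(m)},
\]
which grows faster than any exponential in $m$.
\end{proof}

\appendix

\section{Properties of the stable pair}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
The case $p=2$ is immediate. For $p<2$, let $(r_k)$ be a Poisson process on $(0,\infty)$ with intensity $pr^{-p-1}dr$. Let $\zeta_k$ be independent and uniform on the unit circle. Define
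\[
T=\sum_kr_k^2,\qquad Z=\sum_kr_k\zeta_k .
\]
Campbell's formula gives $\E e^{-sT}=\exp(-\Gamma(1-p/2)s^{p/2})$. So $0<T<\infty$ almost surely, and $T$ has finite moments of every real order less than $p/2$. In particular, $\log T$ has finite variance.

Given $(r_k)$, the series for $Z$ has orthogonal terms and converges in $L^2$, regardless of the order of summation. Its mean is $0$ and its second moment is $T$. This proves (a).

Multiplying the points by $|c_j|$ multiplies the intensity by $|c_j|^p$. Superposing independent processes adds their intensities. The argument of $c_j$ is absorbed by the uniform phases. This proves (b).

For (c), let $g_k$ be independent standard complex Gaussians. The points $r_k|g_k|$ form a Poisson process whose intensity is multiplied by $\E|g|^p=\Gamma(1+p/2)$, and the phases of the $g_k$ are uniform and independent of these points. Hence $\sum_kr_kg_k\eqd\Gamma(1+p/2)^{1/p}Z$. On the other hand, given $(r_k)$, this sum is a complex Gaussian with variance $T$. So
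\[
\Gamma(1+p/2)^{2/p}\,|Z|^2\ \eqd\ TE,
\]
where $E$ is exponential and independent of $T$. Thus $\log|Z|$ has finite variance, and
\[
\E\log|Z|^2-\E\log T=-\gamma-\frac2p\log\Gamma(1+p/2)=2\log\beta_p .\qedhere
\]
\end{proof}

\end{document}
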